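\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Hil}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\loc}{\varphi^{(i)}}
\newcommand{\hsum}[1]{\Big(\sum_{i\in I}\oplus\, #1\Big)_{\ell^2}}

\title{On the Riesz basis property of fusion frame systems:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fusion frame system assembles local frames for a weighted family of
subspaces into a global frame. K\"ohldorfer and Balazs proved that the global
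frame is a Riesz basis exactly when the subspaces form a fusion Riesz basis
and all local frames are Riesz bases, and they related the Riesz bounds.

We give a self-contained proof of this theorem with the same bounds. Both
implications are read off from two nested inclusions for the range of the
global analysis operator. We also obtain a short proof of their theorem on
centralized and distributed reconstruction.
\end{abstract}

\section{Introduction}

A frame provides stable expansions of the vectors of a Hilbert space, and it
is a Riesz basis when these expansions are unique \cite{Chr}. Fusion frames
were introduced by Casazza and Kutyniok \cite{CK} to describe when frames for
subspaces can be joined to a frame for the whole space. The subspaces, the
local frames and the resulting global frame make up a \emph{fusion frame
system} \cite{CKL}.

Each of these three layers may or may not be redundant. K\"ohldorfer and Balazs
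\cite[Theorem~4.8]{KB} showed that the global frame has the Riesz property if
and only if both other layers have it. Their proof factors the global
synthesis operator and uses a study of the ranges and pseudo-inverses of block
diagonal operators. The closest earlier result is due to Shamsabadi,
Arefijamaal and Balazs \cite[Proposition~2.4]{SAB}. They assume from the
outset that the local families are Riesz bases with common bounds, and compare
the Riesz inequalities of the other two layers. For orthonormal local bases
this comparison appears in Sun's work \cite[Theorem~3.1]{Sun}; see also
\cite{CK} and \cite[Theorem~3.6]{RS}.

In this note we prove the full theorem by placing one intermediate space
between the range of the global analysis operator and the global coefficient
space. The first of the two inclusions is an equality exactly for a fusion
Riesz basis, and the second exactly for local Riesz bases. This gives both
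implications at once (Theorem~\ref{thm:main}). The contribution is this
argument. Its ingredients are known, and they are credited and proved where
they occur, so that the proof depends only on basic facts about adjoints of
Hilbert space operators.

\section{Preliminaries}

Let $\Hil$ be a separable real or complex Hilbert space. All index sets are
countable. We write $\pi_W$ for the orthogonal projection onto a closed
subspace $W$, and $\Nul(T)$ and $\Ran(T)$ for the kernel and range of an
operator $T$. For any family $x=(x_i)_{i\in I}$ of vectors in inner product
spaces $U_i$ we put $\|x\|^2=\sum_{i\in I}\|x_i\|^2\in[0,\infty]$. The
families with $\|x\|<\infty$ form the space
$(\sum_{i\in I}\oplus U_i)_{\ell^2}$, which is a Hilbert space if every $U_i$
is one.

\subsection{Frame Theory}

For a family $\psi=(\psi_j)_{j\in J}$ in $\Hil$, set
$C_\psi f=(\langle f,\psi_j\rangle)_{j\in J}$. The family is a \emph{frame}
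with \emph{frame bounds} $0<a\le b<\infty$ if $C=C_\psi$ satisfies
\begin{equation}\label{eq:frame}
a\|f\|^2\le\|Cf\|^2\le b\|f\|^2\qquad(f\in\Hil).
\end{equation}
Then $C_\psi:\Hil\to\ell^2(J)$ is called its \emph{analysis operator}. The
family is a \emph{Riesz basis} with \emph{Riesz bounds}
$0<\alpha\le\beta<\infty$ if its span is dense and
\[
\alpha\|c\|^2\le\Big\|\sum_{j\in J}c_j\psi_j\Big\|^2\le\beta\|c\|^2
\]
for all finitely supported scalar families $c=(c_j)_{j\in J}$.

\subsection{Fusion Frame Theory}

Let $V=(V_i,v_i)_{i\in I}$ consist of closed subspaces $V_i\subseteq\Hil$ and
weights $v_i>0$, and set
\[
C_Vf=(v_i\pi_{V_i}f)_{i\in I},\qquad \K_V=\hsum{V_i}.
\]
We call $V$ a \emph{fusion frame} with bounds $a,b$ if $C=C_V$ satisfies
\eqref{eq:frame}. Its analysis operator is $C_V:\Hil\to\K_V$. We call $V$ a
\emph{fusion Riesz basis} with bounds $0<\alpha\le\beta<\infty$ if the $V_i$
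span a dense subspace and
\[
\alpha\|x\|^2\le\Big\|\sum_{i\in I}v_if_i\Big\|^2\le\beta\|x\|^2
\]
for all finitely supported $x=(f_i)_{i\in I}\in\K_V$.

The following criterion is standard; see \cite{Chr} for frames and
\cite{CK,Survey} for fusion frames. One proof covers both cases.

\begin{lemma}\label{lem:onto}
A (fusion) frame is a (fusion) Riesz basis if and only if its analysis
operator $C$ is surjective. In that case its (fusion) Riesz bounds are exactly
its (fusion) frame bounds.
\end{lemma}

\begin{proof}
By \eqref{eq:frame}, $C$ is bounded and injective and has closed range. The
dense span condition is automatic, since a vector orthogonal to the span lies
in $\Nul(C)$. On finitely supported families, $C^*$ is the map
$c\mapsto\sum_jc_j\psi_j$, respectively $(f_i)_{i\in I}\mapsto\sum_iv_if_i$.
These families are dense, so the Riesz inequalities say that
\begin{equation}\label{eq:riesz}
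\alpha\|x\|^2\le\|C^*x\|^2\le\beta\|x\|^2\qquad\text{for all }x.
\end{equation}
If \eqref{eq:riesz} holds, then $\Ran(C)^\perp=\Nul(C^*)=\{0\}$, so $C$ is
surjective. If $C$ is surjective, it has a bounded inverse, and
$(C^*)^{-1}=(C^{-1})^*$. Taking adjoints preserves norms, so \eqref{eq:riesz}
is then equivalent to $\|C^{-1}\|^2\le1/\alpha$ and $\|C\|^2\le\beta$. This is
\eqref{eq:frame} with $a=\alpha$ and $b=\beta$.
\end{proof}

\begin{definition}[\cite{CKL}]
A \emph{fusion frame system} $(V_i,v_i,\loc)_{i\in I}$ consists of a fusion
frame $V=(V_i,v_i)_{i\in I}$ for $\Hil$ and \emph{local frames}
$\loc=(\varphi_{ij})_{j\in J_i}$ for the spaces $V_i$, with frame bounds
$A,B$ independent of $i$. Its \emph{global frame} is
$v\varphi=(v_i\varphi_{ij})_{i\in I,\,j\in J_i}$.
\end{definition}

\section{Fusion frame systems and their analysis operators}

\subsection{An operator identity for fusion frame systems}

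Fix a fusion frame system. Grouping the global coefficients by their first
index, we write the coefficient space of $v\varphi$ as
$\K=(\sum_{i\in I}\oplus\,\ell^2(J_i))_{\ell^2}$. For an arbitrary family
$x=(f_i)_{i\in I}$ with $f_i\in V_i$, put
\[
Lx=(C_{\loc}f_i)_{i\in I}.
\]
Summing the local frame inequalities gives
\begin{equation}\label{eq:L}
A\|x\|^2\le\|Lx\|^2\le B\|x\|^2,
\end{equation}
where infinite values are allowed. Thus the linear map $L$ is injective, and
$Lx\in\K$ if and only if $x\in\K_V$. Since
$\langle f,v_i\varphi_{ij}\rangle=\langle v_i\pi_{V_i}f,\varphi_{ij}\rangle$,
we have $C_{v\varphi}=LC_V$, and hence
\begin{equation}\label{eq:compare}
A\|C_Vf\|^2\le\|C_{v\varphi}f\|^2\le B\|C_Vf\|^2\qquad(f\in\Hil).
\end{equation}
In particular, $v\varphi$ is indeed a frame. The identity $C_{v\varphi}=LC_V$
is found in the work of Heineken and Morillas \cite{HM14,HM18} and in
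\cite[Proposition~4.2]{KB}. Inequality \eqref{eq:compare} is from
\cite[Theorem~3.2]{CK}.

\subsection{Riesz properties in fusion frame systems}

We can now prove the characterization of K\"ohldorfer and Balazs.

\begin{theorem}[{\cite[Theorem~4.8]{KB}}]\label{thm:main}
For a fusion frame system $(V_i,v_i,\loc)_{i\in I}$ with common local frame
bounds $A,B$, the following conditions are equivalent.
\begin{itemize}
\item[(i)] The global frame $v\varphi$ is a Riesz basis for $\Hil$.
\item[(ii)] $V$ is a fusion Riesz basis for $\Hil$, and each $\loc$ is a Riesz
basis for $V_i$.
\end{itemize}
Suppose that they hold. If $\alpha_V,\beta_V$ are fusion Riesz bounds for $V$,
then $A\alpha_V,\,B\beta_V$ are Riesz bounds for $v\varphi$. If
$\alpha_{v\varphi},\beta_{v\varphi}$ are Riesz bounds (equivalently, frame
bounds) for $v\varphi$, then $\alpha_{v\varphi}/B,\,\beta_{v\varphi}/A$ are
fusion Riesz bounds for $V$.
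\end{theorem}

\begin{proof}
We have
\begin{equation}\label{eq:chain}
\Ran(C_{v\varphi})=L\big(\Ran(C_V)\big)
\ \subseteq\ L(\K_V)=\hsum{\Ran(C_{\loc})}
\ \subseteq\ \K ,
\end{equation}
where the middle equality holds because $Lx$ is square summable exactly when
$x$ is. As $L$ is injective, the first inclusion is an equality if and only if
$C_V$ is surjective. The second is an equality if and only if every $C_{\loc}$
is surjective, as one sees from families supported on a single index $i$.
Hence $C_{v\varphi}$ is surjective if and only if $C_V$ and all $C_{\loc}$
are. By Lemma~\ref{lem:onto}, this is the equivalence of (i) and (ii).

By the same lemma, the assertions about Riesz bounds are assertions about
frame bounds, and \eqref{eq:compare} gives them:
\[
A\alpha_V\|f\|^2\le\|C_{v\varphi}f\|^2\le B\beta_V\|f\|^2,
\qquad
\frac{\alpha_{v\varphi}}{B}\|f\|^2\le\|C_Vf\|^2
\le\frac{\beta_{v\varphi}}{A}\|f\|^2.\qedhere
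\]
\end{proof}

\begin{remark}
We indicate which steps of the earlier arguments have been removed.

(a) The proof in \cite{KB} works with the block diagonal synthesis operator
$L^*$ and needs its surjectivity. Surjectivity does not in general pass from
the blocks to their direct sum. It is obtained there, together with a bounded
right inverse, from the inverse local frame operators and from results on
closed ranges, pseudo-inverses and inverses of block diagonal operators
\cite[Propositions~3.6--3.8, Lemma~4.6, Proposition~4.7]{KB}. In
\eqref{eq:chain}, all that we need to know about $L$ is the summed frame
inequality \eqref{eq:L}.

(b) The comparison of Riesz inequalities in \cite{SAB,Sun} can also be
completed to an elementary proof of Theorem~\ref{thm:main}. One first shows
that (i) passes to the local frames. One then identifies their frame bounds
with their Riesz bounds, as in Lemma~\ref{lem:onto}. Finally one transfers
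completeness and the Riesz inequalities in each direction, which in one
direction requires expanding or approximating the vectors of $V_i$ in the
local bases. Our proof keeps the lemma and replaces the other steps by
\eqref{eq:compare} and \eqref{eq:chain}. Both hold in every fusion frame
system, so the two implications need no separate treatment.
\end{remark}

Surjectivity of $C_V$ also shows directly that centralized and distributed
reconstruction agree for a fusion Riesz basis. Recall that the \emph{frame
operator} $S=C^*C$ of a frame or fusion frame is invertible by
\eqref{eq:frame}, and is given by
$S_\psi f=\sum_j\langle f,\psi_j\rangle\psi_j$ and
$S_Vf=\sum_iv_i^2\pi_{V_i}f$, respectively. The proof below uses the familiar
biorthogonality of fusion Riesz bases (compare \cite[Corollary~3.3]{Sun} and
\cite[Proposition~2.5]{SAB}) in place of a factorization of
$S_{v\varphi}^{-1}$.

\begin{theorem}[{\cite[Theorem~4.9]{KB}}]
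If the fusion frame $V$ of a fusion frame system is a fusion Riesz basis, then
\[
S_{v\varphi}^{-1}v_i\varphi_{ij}=S_V^{-1}S_{\loc}^{-1}v_i\varphi_{ij}
\qquad(i\in I,\ j\in J_i).
\]
\end{theorem}

\begin{proof}
Fix $i,j$ and put $g=S_{\loc}^{-1}\varphi_{ij}\in V_i$. By
Lemma~\ref{lem:onto} there is $h\in\Hil$ with $v_i\pi_{V_i}h=g$ and
$\pi_{V_k}h=0$ for $k\ne i$. Then
\[
S_Vh=v_ig,\qquad
S_{v\varphi}h=v_i\sum_{l\in J_i}\langle g,\varphi_{il}\rangle\varphi_{il}
=v_i\varphi_{ij}.
\]
So both sides of the asserted identity equal $h$.
\end{proof}

We close with what \eqref{eq:chain} says about redundant systems. The
\emph{excess} $e\in\{0,1,\dots,\infty\}$ of a frame or fusion frame is
$\dim\Nul(C^*)$, that is, the codimension of $\Ran(C)$. Its relation to local
frames is studied in \cite{RS,AAA}, and we claim no priority for the following
formula. The equivalence in Theorem~\ref{thm:main} is the case of excess zero.

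\begin{corollary}
Every fusion frame system satisfies
$e(v\varphi)=e(V)+\sum_{i\in I}e(\loc)$.
\end{corollary}

\begin{proof}
The first inclusion in \eqref{eq:chain} has codimension $e(V)$, since $L$ is
injective. The middle space is closed in $\K$, with orthogonal complement
$(\sum_{i\in I}\oplus\,\Ran(C_{\loc})^\perp)_{\ell^2}$. So the second
inclusion has codimension $\sum_{i\in I}e(\loc)$. Adding the two codimensions
gives the formula.
\end{proof}

\end{document}
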